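# Entropy Bounds on Posterior Variance: Log-Concave Priors up to a Muckenhoupt Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the prior densities for which posterior variance is bounded by a constant multiple of posterior entropy power, for all Gaussian observations at all noise levels. On the real line, these are exactly the products of a log-concave function and a Muckenhoupt $A_\infty$ weight. For such priors the bound holds after every update by a log-concave likelihood. For Rényi entropy of order $1<\alpha\le\infty$ on the line, $A_\infty$ is replaced by the reverse Hölder class $RH_\alpha$. In $\mathbb R^d$ we treat Shannon entropy and the covariance determinant, with Gaussian noise of arbitrary covariance. The necessary and sufficient condition is then that the same factorization hold, with uniform constants, on almost every line. The multivariate constants depend on $d$.

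## I. Introduction

This paper concerns the relationship between variance and differential entropy under Bayesian updating. For a density $f$ on $\mathbb R$ with entropy $h(f)=-\int f\log f$, define

$$R(f)=\operatorname{Var}(f)\,e^{-2h(f)},$$

with $R(f)=\infty$ if the variance is infinite. This ratio is affine invariant and is at least $1/(2\pi e)$. It has no general upper bound, as two narrow and distant bumps show.

Upper bounds are known under shape constraints. Bobkov and Madiman [2] treated log-concave densities and certain convex measures. After improvements in [3], [4], Melbourne, Nayar and Roberto [5] proved the sharp log-concave bound $R(f)\le e^{-2}$. The multivariate problem is tied by [2] to the slicing problem, solved in [6], and the preprint [7] announces the sharp constant in every dimension. Chung, Sadler and Hero [1] went outside convexity. They bounded $R$ for mixtures of generalized Gaussians with bounded variance ratio, and for Lipschitz unimodal densities with bounded support.

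The motivation in [1] is sequential design, where one reduces posterior entropy in order to reduce mean squared error. That use requires a bound on $R$ for the *posterior*. The designer, however, chooses only the prior, and a bound for the prior need not be inherited. For example, $(1-\epsilon)\mathcal N(0,1)+\epsilon\mathcal N(0,2)$ satisfies the bound of [1] uniformly in $\epsilon$. Yet for small $\epsilon$ it has posteriors consisting of two distant bumps. We therefore ask:

> For which priors does entropy power bound variance for every posterior?

Log-concave priors qualify when the likelihood is log-concave. We show that on the line the complete answer is obtained by multiplying them by Muckenhoupt weights. Unimodality is neither necessary nor sufficient. We also answer the question for Rényi entropies on the line and for Shannon entropy in $\mathbb R^d$. Our aim is a necessary and sufficient condition, and we do not optimize constants.

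The closest result we know in harmonic analysis is the $L\log L$ characterization of $A_\infty$; see [10]. It says that $w\in A_\infty$ exactly when the normalized restriction of $w$ to each interval $I$ has entropy at least $\log|I|-C$. Such weights are never integrable, and our main task is to extract a log-concave factor from the prior. For this we combine the duality and self-concordance of the Cramér transform, as used by Bubeck and Eldan [11] for convex bodies, with the iteration of Rubio de Francia [12]. Uniform covariance bounds for Gaussian tilts, a different condition from ours, are studied in [13].

Section II states the results. Section III proves sufficiency on the line, Section IV proves necessity, and Section V treats $\mathbb R^d$. Section VI lists open questions. Three lemmas and the corollaries are proved in the appendices.

*Notation:* We write $|E|$ for Lebesgue measure, $f(E)=\int_E f$, and $\sigma(f)^2=\operatorname{Var}(f)$. For a compact interval $I$ of positive length, $\langle w\rangle_I=w(I)/|I|$. A density is *standardized* if it has mean $0$ and variance $1$. The constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the numerical parameters in the hypothesis at hand.

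## II. Statement of Main Results

### A. Priors on the Real Line

For a prior density $p$ and a likelihood $L\ge0$ with $0<\int pL<\infty$, the posterior is $p_L=pL/\int pL$. We call it a *Gaussian posterior* if $L(x)=e^{-t(x-y)^2/2}$ for some $t>0$ and $y\in\mathbb R$. Define

$$K_{\rm G}(p)=\sup_{L\text{ Gaussian}}R(p_L),\qquad K_{\rm LC}(p)=\sup_{L\text{ log-concave}}R(p_L).$$

We call $p$ *stable* if $K_{\rm LC}(p)<\infty$. Log-concave likelihoods include those of any finite, adaptively chosen sequence of Gaussian, Laplace, logistic, probit or noiseless threshold measurements.

A *weight* is a locally integrable $w\ge0$ on $\mathbb R$ with positive average on every interval. For $1<r\le\infty$, we write $w\in RH_r(B)$ if

$$\langle w^r\rangle_I^{1/r}\le B\langle w\rangle_I\quad\text{for all }I,$$

with the essential supremum on the left when $r=\infty$. Let $RH_r=\bigcup_B RH_r(B)$ and $A_\infty=\bigcup_{r>1}RH_r$.

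We use two classical facts [8], [9, Sec. 7.3]. First, $w\in A_\infty$ if and only if there is $\gamma>0$ with

$$\big|\{x\in I:\ w(x)\ge\gamma\langle w\rangle_I\}\big|\ge\gamma|I|\quad\text{for all }I.\tag{1}$$

The constants $\gamma$ and $(r,B)$ can each be chosen in terms of the other. Second, such weights are doubling: $w(2I)\le C(r,B)\,w(I)$, where $2I$ is the concentric interval of twice the length.

**Theorem 1.** *For a density $p$ on $\mathbb R$, the following are equivalent:*

1. *$K_{\rm G}(p)<\infty$.*
2. *$K_{\rm LC}(p)<\infty$.*
3. *$p=wq$ almost everywhere, where $w\in A_\infty$ and $q$ is log-concave.*

*If $K_{\rm G}(p)\le K$, one can take $w\in RH_r(B)$ with $r>1$ and $B$ depending only on $K$. Conversely, such a factorization gives $K_{\rm LC}(p)\le C(r,B)$.*

This theorem is proved in Sections III and IV.

*Remark 1.* All gamma and beta priors are stable, including the unbounded and U-shaped ones. Suitable weights are $|x|^{a-1}$ and $\min(|x|,1)^{a-1}\min(|1-x|,1)^{b-1}$. A density $|P|q$, with $P$ a polynomial and $q$ log-concave, is stable with a constant depending only on $\deg P$.

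*Remark 2.* Although $K_{\rm G}$ is a worst case over outcomes, it also governs average performance. It is the smallest $K$ such that

$$\mathbb E(X-\hat X)^2\le K\,\mathbb E\,e^{2h(\text{posterior})}$$

for all adaptive experiments with finitely many Gaussian measurements, where $\hat X$ is the posterior mean.

Clearly $K=K_{\rm G}$ works. Given $0<K'<K_{\rm G}$, choose a first noise level at which $R>K'$ for some outcome. By Lemma 2(b) below, such outcomes form an open set, which has positive probability. Stop on this set, and otherwise measure again with noise variance $\eta$. The second branch contributes at most $2\pi e\eta$ to the expected entropy power. Letting $\eta\to0$ gives $K\ge K'$.

For $1<\alpha\le\infty$, let $h_\alpha(f)=-(1-1/\alpha)^{-1}\log\|f\|_\alpha$ and $R_\alpha(f)=\operatorname{Var}(f)e^{-2h_\alpha(f)}$. Since $h_\alpha\le h$, we have $R\le R_\alpha$.

**Theorem 2.** *Let $1<\alpha\le\infty$. For a density $p$ on $\mathbb R$, the following are equivalent:*

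1. *$R_\alpha(p_L)$ is bounded over Gaussian $L$.*
2. *$R_\alpha(p_L)$ is bounded over log-concave $L$.*
3. *$p=wq$ almost everywhere, where $w\in RH_\alpha$ and $q$ is log-concave.*

This theorem is proved in Sections III and IV-D. Together, the two theorems show that a uniform Shannon bound improves to a uniform Rényi bound of some order $\alpha>1$.

For the classes studied in [1] we obtain the following.

**Corollary 1.**

*(a) A finite mixture, with positive weights, of densities proportional to $e^{-\beta_i|x-m|^{\theta_i}}$ is stable if and only if $\min_i\theta_i\ge1$.*

*(b) The variance ratio does not control the constant. For $p_\epsilon=(1-\epsilon)\mathcal N(0,1)+\epsilon\mathcal N(0,2)$, we have $K_{\rm G}(p_\epsilon)\to\infty$ as $\epsilon\downarrow0$.*

*(c) Some symmetric, unimodal, Lipschitz density with bounded support is not stable.*

### B. Multivariate Priors

On $\mathbb R^d$, let $R(f)=\det\operatorname{Cov}(f)\,e^{-2h(f)}$, with $R(f)=\infty$ if the second moment is infinite. Define $K_{\rm G}$ and $K_{\rm LC}$ as before, allowing Gaussian likelihoods with any positive definite covariance.

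**Theorem 3.** *For a density $p$ on $\mathbb R^d$, the following are equivalent:*

1. *$K_{\rm G}(p)<\infty$.*
2. *$K_{\rm LC}(p)<\infty$.*
3. *There are $1<r<\infty$ and $B$ such that, for every direction and almost every line in that direction, the restriction of $p$ to the line equals $wq$ almost everywhere, with $w\in RH_r(B)$ and $q$ log-concave (possibly zero).*

*The constants are related as in Theorem 1, with an additional dependence on $d$.*

This theorem is proved in Section V. As noted in [1], bounds on $R$ pass to product densities. Stability does not.

**Corollary 2.** *The product of two gamma densities with the same shape $a>0$ is stable if and only if $a>1/2$.*

Both corollaries are proved in Appendix D.

## III. Upper Bound on the Variance of Weighted Log-Concave Densities

**Lemma 1.** *Let $f=wQ$ be a density, with $w\in RH_r(B)$, $1<r\le\infty$, and $Q$ log-concave. Then $f$ has finite variance, and its standardized version $g$ satisfies*

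$$\|(1+|x|)^kg\|_1+\|(1+|x|)^kg\|_r\le C(k,r,B)\quad\text{for every }k\ge0.\tag{2}$$

*Proof.* Hölder's inequality gives $w([a,a+1])\le Bn^{1/r-1}w([a,a+n])$ for $n\ge1$, and similarly to the left. So $w$ has infinite integral on every half-line. If $Q$ did not tend to zero at both ends, log-concavity would bound it below by a positive constant on a half-line. Hence $Q$ tends to zero and is bounded.

Multiply $Q$ by a constant and change variables affinely so that $\sup Q=1$ and $\{Q\ge1/e\}$ has endpoints $\pm1$. Concavity of $\log Q$ gives

$$e^{-1}\mathbf 1_{(-1,1)}(x)\le Q(x)\le e^{(1-|x|)/2}.$$

Normalize $w([-1,1])=1$. These operations preserve $RH_r(B)$, and now $f=wQ/\int wQ$ with $\int wQ\ge1/e$.

By doubling and the reverse Hölder inequality, the $L^1$ and $L^r$ norms of $w$ on $[-n,n]$ are at most $Cn^C$. Summing over the sets $n-1\le|x|\le n$ proves (2) for $f$. In particular, its mean and variance are bounded. The $L^r$ bound and Chebyshev's inequality bound its variance below. Thus (2) survives standardization. ∎

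Apply the lemma with $Q$ proportional to $qL$. It gives $R(p_L)\le R_r(p_L)\le C(r,B)$, which proves 3 ⇒ 2 in Theorems 1 and 2. In all three theorems, 2 ⇒ 1 is immediate.

## IV. Factorization of Stable Priors

Let $0<c\le1$. We call a density $f$ *$c$-spread* if it has finite variance and

$$\big|\{f\ge c/\sigma(f)\}\big|\ge c\,\sigma(f).$$

**Lemma 2.** *(a) If $f$ is a density on $\mathbb R$ with $R(f)\le K$, then*

$$f(E)\log\frac{\sigma(f)}{|E|}\le\tfrac12\log(8\pi eK)\quad\text{for }0<|E|<\infty,\tag{3}$$

*and $f$ is $c$-spread for some $c=c(K)$.*

*(b) In every dimension, $R$ is lower semicontinuous under $L^1$ convergence of densities.*

*Proof.* Appendix A. ∎

To finish Theorem 1, it therefore suffices to prove the following.

**Proposition 1.** *If all Gaussian posteriors of $p$ are $c$-spread, then $p=wq$ almost everywhere, where $q$ is log-concave and $w$ is a weight satisfying (1) with $\gamma=\gamma(c)$.*

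We assume its hypothesis throughout Sections IV-A to IV-C.

### A. Posteriors with Prescribed Mean and Variance

Let $\mathcal F$ consist of the densities $p_{t,\lambda}\propto p(y)e^{\lambda y-ty^2/2}$, for all $t\ge0$ and $\lambda$ for which this function is integrable. The members with $t>0$ are the Gaussian posteriors.

**Lemma 3.** *There is $a=a(c)>0$ such that every member of $\mathcal F$ is $(c/2)$-spread and its standardized version $g$ satisfies $\int e^{\pm ax}g\le2$. Moreover, $\sigma(p_{t,\lambda})\to\sigma(p_{0,\lambda})$ as $t\downarrow0$ whenever $p_{0,\lambda}$ is defined.*

*Proof.* Appendix B. ∎

In particular, the set on which $\Lambda(\lambda)=\log\int p(y)e^{\lambda y}dy$ is finite is an open interval. Let $J$ be the interior of the convex hull of the support of $p$.

**Lemma 4.** *For each $x\in J$ there is a unique $\lambda(x)$ such that $p_{0,\lambda(x)}$ has mean $x$. The functions*

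$$\sigma(x)=\sigma(p_{0,\lambda(x)}),\qquad \Phi(x)=x\lambda(x)-\Lambda(\lambda(x))$$

*are smooth, and for some $A=A(c)\ge1$,*

$$\Phi'=\lambda,\quad \Phi''=\sigma^{-2},\quad|\sigma'|\le A,\quad\sigma(x)\le A\operatorname{dist}(x,\mathbb R\setminus J).\tag{4}$$

*For every $x\in J$ and $0<s\le\sigma(x)$, some $g\in\mathcal F$ has mean $x$, variance $s^2$, and the form*

$$g(y)=p(y)\exp\Big(\Phi(x)+\kappa+(\lambda(x)+\eta)(y-x)-\tfrac t2(y-x)^2\Big),\tag{5}$$

*where $0\le t\le C/s^2$, $|\eta|\le C/s$ and $0\le\kappa\le C\sigma(x)^2/s^2$.*

*Proof.* Appendix C. ∎

### B. Factorization on Short Intervals

Fix $x_0\in J$ and set $u(x)=\int_{x_0}^x dy/\sigma(y)$. By (4), $u$ maps $J$ onto $\mathbb R$, and $\log\sigma$ is $A$-Lipschitz as a function of $u$.

Put $\delta=1/(6A)$. An interval $I\subset J$ is *short* if $|u(I)|\le3\delta$. On a short interval, $\sigma$ varies by a factor of at most $2$, and $|I|\le\sigma(x)$ for every $x\in I$. The *tiles*

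$$I_j=u^{-1}([j\delta,(j+1)\delta]),\qquad j\in\mathbb Z,$$

cover $J$. The lengths of adjacent tiles differ by a factor of at most $2$.

**Lemma 5.** *The function $v=pe^\Phi$ satisfies the inequality in (1) on all short intervals, with $\gamma=\gamma(c)$. Moreover, $\langle v\rangle_{I_j}\asymp1/\sigma(x)$ for $x\in I_j$.*

*Proof.* Let $b=4/c$ and write a short interval as $I=[x-bs,x+bs]$. Take $g$ from (5). On $I$, the function $\Phi$ is within a constant of its tangent at $x$, so $g\asymp e^\kappa v$. Chebyshev's inequality gives $g(I)\ge1-b^{-2}\ge1/2$. Therefore

$$v(I)\asymp e^{-\kappa},\qquad v/\langle v\rangle_I\asymp sg\ \text{ on }I.\tag{6}$$

The set $\{g\ge c/(2s)\}$ has measure at least $cs/2$. Its part outside $I$ has measure at most $(2s/c)b^{-2}=cs/8$. With (6), this proves the first claim. For a tile we have $s\asymp\sigma(x)$, so $\kappa\le C$, which proves the second. ∎

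Thus $p=ve^{-\Phi}$ has the required form locally. It can fail globally: for the standard exponential prior, $v(x)=1/(ex)$. We need a correction that repairs $v$ on long intervals and varies slowly enough to preserve log-concavity.

### C. Proof of Proposition 1

*Step 1: two bounded operators.* Set $\varepsilon=1/(3A)$ and $k(z)=1/\cosh(\varepsilon z)$. Then

$$k(z)\le2e^{-\varepsilon|z|},\qquad |k'|\le\varepsilon k,\qquad|k''|\le\varepsilon^2k.$$

For $F\ge0$ on $\mathbb R$, define

$$TF(x)=\frac1{\sigma(x)}\int_Jk\big(u(x)-u(y)\big)F(y)\,dy\quad(x\in J),$$

and $TF=0$ outside $J$.

Choose $\rho>1$ with $1-1/\rho=\varepsilon/(2A)$. The map $F\mapsto\sigma^{1/\rho}F$ is an isometry from $L^\rho(J,dx)$ to $L^\rho(\mathbb R,du)$. Under it, $T$ has kernel

$$k\big(u(x)-u(y)\big)\Big(\frac{\sigma(y)}{\sigma(x)}\Big)^{1-1/\rho}\le2e^{-\varepsilon|u(x)-u(y)|/2}.$$

By Young's inequality, $T$ has norm at most $8/\varepsilon$ on $L^\rho(\mathbb R)$. The Hardy–Littlewood operator $MF(x)=\sup_{I\ni x}\langle F\rangle_I$ is also bounded on this space. Let $N=N(c)$ bound the sum of the two norms.

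*Step 2: iteration.* Define

$$W=\sum_{n\ge0}(2N)^{-n}(M+T)^n\mathbf 1_{[0,1]}.$$

Then $W\in L^\rho$, $W>0$, and sublinearity gives $(M+T)W\le2NW$. Hence

$$TW\le2NW,\qquad\langle W\rangle_I\le2N\inf_IW\quad\text{for all }I.\tag{7}$$

*Step 3: the log-concave factor.* Put $m=\sigma\,TW$ on $J$. It is finite almost everywhere by (7). The bounds on $k$ then show that it is finite everywhere, positive and $C^2$, with

$$|\partial_um|\le\varepsilon m,\qquad|\partial_u^2m|\le\varepsilon^2m.$$

In particular, $m$ varies by a factor of at most $2$ on short intervals. By (4),

$$(\Phi+\log m)''=\frac{1+\partial_u^2\log m-\sigma'\,\partial_u\log m}{\sigma^2}\ge\frac{1-2\varepsilon^2-A\varepsilon}{\sigma^2}>0.$$

Set

$$(w,q)=(mv,\ e^{-\Phi}/m)\ \text{ on }J,\qquad(w,q)=(W,0)\ \text{ off }J.$$

Then $q$ is log-concave and $p=wq$ almost everywhere.

*Step 4: the weight.* By Lemma 5, $w$ satisfies (1) on short intervals, and $\langle w\rangle_{I_j}\asymp TW(x)$ for all $x\in I_j$. Restricting the integral defining $T$ to $I_j$ gives $TW(x)\gtrsim\langle W\rangle_{I_j}$. Averaging the first inequality in (7) over $I_j$ gives the reverse bound. Thus

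$$\langle w\rangle_{I_j}\asymp\langle W\rangle_{I_j}.\tag{8}$$

Now let $I\subset\mathbb R$ be an interval that is not short. At most two tiles contain an endpoint of $I$ in their interior. Add these tiles to $I$ to obtain $I^+$, and remove them to obtain $I^-$. Each of them has a neighboring tile contained in $I$, since otherwise $I$ would be short. Hence

$$|I^+|\le5|I^-|.\tag{9}$$

Up to null sets, each of $I^\pm$ is a union of whole tiles and a subset of $\mathbb R\setminus J$. Let $\mu=\inf_{I^+}W$. By (7)–(9),

$$w(I)\le w(I^+)\lesssim W(I^+)\lesssim\mu|I|.$$

On $I^-\setminus J$ we have $w\ge\mu$. On a fixed fraction of each tile in $I^-$ we have $w\gtrsim\langle w\rangle_{I_j}\gtrsim\mu$. By (9), it follows that $w\gtrsim\langle w\rangle_I$ on a fixed fraction of $I$. These estimates, with (6), also show that $w$ is locally integrable with positive averages.

This proves Proposition 1 and completes the proof of Theorem 1. ∎

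### D. Proof of Theorem 2

It remains to prove 1 ⇒ 3. Suppose that $R_\alpha\le K$ for all Gaussian posteriors. Since $R\le R_\alpha$, the preceding lemmas apply.

*The case $\alpha<\infty$.* Every Gaussian posterior $f$ satisfies

$$\int f^\alpha\le C\sigma(f)^{1-\alpha}.\tag{10}$$

Lemma 3 and Fatou's lemma give $\int p^\alpha<\infty$. The Gaussian posteriors of $p^*=p^\alpha/\int p^\alpha$ are exactly the densities $f^*=f^\alpha/\int f^\alpha$. We show that they are uniformly spread.

Standardize $f$. By the spread property and Chebyshev's inequality, $f\gtrsim1$ on a set $E\subset[-C,C]$ with $|E|\gtrsim1$. With (10), this gives $\int f^\alpha\asymp1$. Hence $f^*\gtrsim1$ on $E$, and so $\sigma(f^*)\gtrsim1$.

The densities $f_\pm\propto fe^{\pm ax}$ are also Gaussian posteriors. Their normalizing constants are at most $2$, so $f_\pm\gtrsim1$ on $E$ and $\sigma(f_\pm)\gtrsim1$. Applying (10) to them gives $\int f^\alpha e^{\pm\alpha ax}\le C$. Therefore $\sigma(f^*)\lesssim1$, and $f^*$ is uniformly spread.

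Proposition 1 now gives $p^\alpha=w_0q_0$, with $q_0$ log-concave and $w_0$ satisfying (1). Put $w=w_0^{1/\alpha}$ and $q=q_0^{1/\alpha}$. By (1), $\langle w\rangle_I\ge\gamma^{1+1/\alpha}\langle w^\alpha\rangle_I^{1/\alpha}$. Thus $w\in RH_\alpha$.

*The case $\alpha=\infty$.* By Lemma 3, the bound $\|g\|_\infty\le\sqrt K/\sigma(g)$ extends to all $g\in\mathcal F$. Define

$$q(y)=\inf_{x\in J}\frac{\sqrt K}{\sigma(x)}\,e^{-\Phi(x)-\lambda(x)(y-x)}\quad(y\in J),$$

and $q=0$ outside $J$. This function is log-concave. The infimum may be taken over rational $x$, so $p\le q$ almost everywhere. Taking $x=y$ gives $q\lesssim e^{-\Phi}/\sigma$.

For the reverse bound, let $x\in I_j$. Lemma 5 supplies points $y_\pm\in I_{j\pm1}$ with $q(y_\pm)\ge p(y_\pm)\gtrsim e^{-\Phi(y_\pm)}/\sigma(x)$. On these three tiles, $\Phi$ is within a constant of an affine function. Log-concavity therefore gives $q(x)\gtrsim e^{-\Phi(x)}/\sigma(x)$.

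Set $w=p/q$ on $J$ and $w=1$ elsewhere. Then $w\le1$ almost everywhere, and $w\asymp\sigma v$ on $J$. On short intervals, (6) gives $w\lesssim\langle w\rangle_I$ almost everywhere. On all other intervals, Lemma 5 and (9) give $\langle w\rangle_I\gtrsim1$. Hence $w\in RH_\infty$. ∎

## V. Upper Bound on the Covariance Determinant

We prove Theorem 3 for $d\ge2$.

### A. Restriction to Lines

Assume condition 1. Fix a direction and write points as $(s,z)\in\mathbb R\times\mathbb R^{d-1}$, with $s$ along that direction. Almost every $z_0$ is a Lebesgue point of the integrable $L^1(\mathbb R)$-valued map $z\mapsto p(\cdot,z)$. Fix such a point with $p(\cdot,z_0)\ne0$.

Let $G$ be any one-dimensional Gaussian likelihood, and update $p$ by $G(s)e^{-|z-z_0|^2/(2\eta^2)}$. In the coordinates $(s,(z-z_0)/\eta)$, the posterior converges in $L^1$ to $g\otimes\varphi$ as $\eta\downarrow0$. Here $g\propto p(\cdot,z_0)G$, and $\varphi$ is the standard Gaussian density on $\mathbb R^{d-1}$.

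Affine invariance and Lemma 2(b) give $R(g)\le(2\pi e)^{d-1}K_{\rm G}(p)$. Theorem 1 now yields condition 3.

### B. Estimates for One-Dimensional Marginals

Assume condition 3, and let $f=p_L$ with $L$ log-concave. Then $f$ satisfies condition 3 with the same constants. We must show that $R(f)\le C(d,r,B)$.

Let $X,X'$ be independent with density $f$, and let $\ell$ be the line through them. Give $\ell$ the affine coordinate, with a fixed measurable choice of orientation, in which the normalized restriction $g$ of $f$ is standardized. Let $S,S'$ be the coordinates of $X,X'$.

In arclength coordinates, the Blaschke–Petkantschin formula [14, Sec. 7.2] reads $dx\,dx'=c_d|s-s'|^{d-1}ds\,ds'\,d\ell$, where $d\ell$ is the invariant measure on lines. So $g$ satisfies (2) almost surely, and the conditional density of $S$ given $(\ell,S')$ is

$$\pi(s)=\frac{g(s)|s-S'|^{d-1}}{\int g(y)|y-S'|^{d-1}dy}.$$

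The denominator is at least $|S'|^{d-1}$ by Jensen's inequality, and at least $1/C$ because $\|g\|_r\le C$. Thus $\pi(s)\le C(1+|s|)^{d-1}g(s)$. By (2) and the symmetry between $S$ and $S'$,

$$\|\pi\|_r\le C,\qquad\mathbb E|S-S'|^6\le C,\qquad\mathbb E\big|\log|S-S'|\big|\le C.\tag{11}$$

Fix a unit vector $\theta$, and put $\xi=\theta\cdot X$ and $\xi'=\theta\cdot X'$. Then $|\xi-\xi'|=\tau|S-S'|$, where $\tau$ depends only on $\ell$. For an interval $H$ of length $\eta$ and for $z>0$, consider the event

$$\{\xi\in H,\ \operatorname{dist}(\xi',H)\ge z\}.$$

If $\tau\ge\sqrt{\eta z}$, the conditional probability of $\xi\in H$ given $(\ell,S')$ is at most $C(\eta/z)^\beta$, where $\beta=(1-1/r)/2$. If $\tau<\sqrt{\eta z}$, the event forces $|S-S'|\ge\sqrt{z/\eta}$. Write $P_z=\mathbb P(\operatorname{dist}(\xi,H)\ge z)$. Independence and (11) give

$$\mathbb P(\xi\in H)\,P_z\le C(\eta/z)^\beta P_z+C(\eta/z)^3.\tag{12}$$

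Rescale $\xi$ so that a shortest interval of probability $1/2$ has length $1$. Taking $H$ to be this interval gives $P_z\le Cz^{-3}$ for $z\ge C$. Hence $\operatorname{Var}(\xi)\le C$.

Next take any $H$ with $\eta\le1/4$, and let $z=1/4$. Then $P_z\ge1/2$, so (12) gives $\mathbb P(\xi\in H)\le C\eta^\beta$. Undoing the scaling, we find that $f$ has finite covariance and

$$\mathbb E\log^+\frac{\sqrt{\operatorname{Var}(\xi)}}{|\xi-y|}\le C\quad\text{for all }y\in\mathbb R.\tag{13}$$

By affine invariance, we may now assume that $\operatorname{Cov}(f)$ is the identity. Let $X_0,\dots,X_d$ be independent with density $f$, and put

$$\Delta=|\det(X_1-X_0,\dots,X_d-X_0)|.$$

This is the product over $k$ of the distances from $X_k$ to the affine hull of $X_0,\dots,X_{k-1}$. Each distance is at least $|\theta_k\cdot(X_k-X_0)|$ for a unit normal $\theta_k$ determined by the earlier points. Applying (13) conditionally gives

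$$\mathbb E\log^+(1/\Delta)\le C.\tag{14}$$

### C. Lower Bound on the Entropy

We resample along lines, using the "snooker" move of Gilks, Roberts and George [15]. Set $Y_0=X_0$. For $k=1,\dots,d$, let $S_k,S_k'$ be the standardized coordinates of $Y_{k-1},X_k$ on the line through them, and let $\pi_k$ be the corresponding conditional density. Draw $S_k''$ from $\pi_k$ using fresh randomness, and let $Y_k$ be the point with this coordinate.

By induction, $Y_{k-1}$ has density $f$ and is independent of $X_k$, and $(Y_k,X_k)$ has the same law as $(Y_{k-1},X_k)$. Moreover,

$$Y_k=X_k+U_k(Y_{k-1}-X_k),\qquad U_k=\frac{S_k''-S_k'}{S_k-S_k'}.$$

By (11), $\mathbb E\big|\log|U_k|\big|\le C$.

Condition on $X_0,\dots,X_d$. The vector $(U_1,\dots,U_d)$ has density $\prod_k\pi_k(S_k'')|S_k-S_k'|$. The map from this vector to $Y_d$ is injective where all $U_k\ne0$, because the barycentric coordinates of $Y_d$ determine $U_d,\dots,U_1$ in turn. Its partial derivatives are

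$$\partial Y_d/\partial U_k=(Y_{k-1}-X_k)\prod_{j>k}U_j.$$

Since $Y_{k-1}$ lies in the affine hull of $X_0,\dots,X_{k-1}$, the absolute Jacobian is $\Delta\prod_k|U_k|^{k-1}$. The conditional density $\psi$ of $Y_d$ therefore satisfies

$$\psi(Y_d)=\frac1\Delta\prod_{k=1}^d\frac{\pi_k(S_k'')\,|S_k-S_k'|}{|U_k|^{k-1}}.$$

By (11) and (14), $\mathbb E\log^+\psi(Y_d)\le C$. Also $\mathbb E[f(Y_d)/\psi(Y_d)]\le1$. Since $Y_d$ has unconditional density $f$,

$$-h(f)\le\mathbb E\log^+f(Y_d)\le\mathbb E\log^+\psi(Y_d)+\mathbb E\frac{f(Y_d)}{\psi(Y_d)}\le C.$$

This proves 3 ⇒ 2 and completes the proof of Theorem 3. ∎

## VI. Conclusion and Future Directions

We characterized the priors for which entropy power bounds variance after all Gaussian updates, or equivalently after all log-concave updates. On the line they are log-concave up to an $A_\infty$ weight. In $\mathbb R^d$ they have this form uniformly on almost every line.

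We leave three questions open. The first is the optimal relationship between $K_{\rm G}$, $K_{\rm LC}$ and the weight constants. The second is the correct dependence on $d$ in Theorem 3. The third is whether the log-concave factors on different lines can be chosen as restrictions of one log-concave function on $\mathbb R^d$.

## Appendix A: Proof of Lemma 2

If $f$ has finite covariance, its relative entropy from the Gaussian with the same mean and covariance is $\frac12\log((2\pi e)^dR(f))$. This is the minimum of $D(f\|\varphi)$ over Gaussians $\varphi$. If $f$ has infinite second moment, all these relative entropies are infinite. Data processing gives

$$D(f\|\varphi)\ge f(E)\log\frac1{\varphi(E)}-\log2.\tag{15}$$

(a) The matching Gaussian satisfies $\varphi(E)\le|E|/\sigma(f)$, so (15) gives (3).

Standardize $f$ and put $N=(8\pi eK)^2\ge16$. Since $|\{f>N\}|\le1/N$, inequality (3) gives $f(\{f>N\})\le1/4$. The interval $[-2,2]$ has mass at least $3/4$, and its subset where $f<1/16$ has mass at most $1/4$. So $\{1/16\le f\le N\}$ has mass at least $1/4$ and measure at least $1/(4N)$. Take $c=1/(4N)$.

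(b) Suppose $f_n\to f$ in $L^1$ and $R(f_n)\le K$, and let $\varphi_n$ be the matching Gaussians. Apply (15) to a ball $E$ with $f(E)>1/2$. It shows that $\varphi_n(E)$ is bounded away from zero, so the means and covariances of $\varphi_n$ are bounded.

A subsequence converges weakly to a possibly degenerate Gaussian $\varphi$. Joint lower semicontinuity of relative entropy gives $D(f\|\varphi)\le\frac12\log((2\pi e)^dK)$. Hence $\varphi$ is nondegenerate and $R(f)\le K$. ∎

## Appendix B: Proof of Lemma 3

A $c$-spread density $f$ satisfies

$$f(E)>1-c^2/2\quad\Longrightarrow\quad\sigma(f)<2|E|/c.\tag{16}$$

Indeed, otherwise the part of $\{f\ge c/\sigma(f)\}$ outside $E$ has mass at least $c^2/2$.

First let $g$ be a standardized Gaussian posterior. Put $\Psi(z)=\log\int ge^{zx}$ and $g_z=ge^{zx-\Psi(z)}$. Each $g_z$ is an affine image of a Gaussian posterior, so it is $c$-spread. Let $b=4/c$ and $\zeta=c^2/8$. If $|z|b\le\zeta$ and $\Psi(z)\le\zeta$, then

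$$g_z([-b,b])\ge e^{-2\zeta}(1-c^2/16)>1-c^2/2.$$

In that case (16) gives $\Psi''(z)=\sigma(g_z)^2\le b^4$.

Choose $a>0$ with $ab\le\zeta$ and $a^2b^4/2<\zeta$. Since $\Psi(0)=\Psi'(0)=0$, the function $\Psi$ cannot reach $\zeta$ on $[-a,a]$: at the first such point on either side of zero, Taylor's formula would give $\Psi\le a^2b^4/2$. Thus $\int ge^{\pm ax}\le e^\zeta\le2$.

Now let $g=p_{0,\lambda}$, and write $p_{t,\lambda}=ge^{-tx^2/2}/Z_t$. As $t\downarrow0$ we have $Z_t\to1$, and $p_{t,\lambda}\to g$ pointwise and in $L^1$. Apply (16) to a bounded interval of $g$-mass greater than $1-c^2/2$. This bounds $\sigma(p_{t,\lambda})$ for small $t$, and Chebyshev's inequality then bounds the means.

The exponential bound now gives uniformly bounded fourth moments. So the means and variances converge to those of $g$, and Fatou's lemma gives the exponential bound for $g$. Finally, $g\ge Z_tp_{t,\lambda}$ shows that $g$ is $(c/2)$-spread. ∎

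## Appendix C: Proof of Lemma 4

Fix $x\in J$ and $t\ge0$, and consider

$$\lambda\mapsto\int p(y)e^{\lambda(y-x)-t(y-x)^2/2}dy.$$

This function is lower semicontinuous, and it is strictly convex on its open domain. It tends to infinity as $|\lambda|\to\infty$, because $p$ has mass on both sides of $x$. So it has a unique critical point $\lambda_t$, which is the unique parameter for which $p_{t,\lambda_t}$ has mean $x$.

Let $s_t^2$ be the variance of this density, and let $Y$ be a sample from it minus $x$. Lemma 3 gives

$$\mathbb E|Y|^3\le Cs_t^3,\qquad\mathbb EY^4\le Cs_t^4.\tag{17}$$

At $t=0$, the function $\lambda(x)$ is the inverse of $\Lambda'$, and $\sigma^2=\Lambda''(\lambda)$. Differentiation gives $\Phi'=\lambda$, $\Phi''=\sigma^{-2}$ and $\sigma'=\mathbb EY^3/(2\sigma^3)$. Hölder's inequality and (17) give $\mathbb E|Y|\gtrsim\sigma(x)$. Since $\mathbb EY=0$, we also have

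$$\mathbb E|Y|=2\mathbb EY_+=2\mathbb EY_-\le2\operatorname{dist}(x,\mathbb R\setminus J).$$

This proves (4).

Now keep $x$ fixed and vary $t$. The parameter $\lambda_t$ is smooth for $t>0$ by the implicit function theorem. The moments of $p_{t,\lambda}$ are jointly continuous on $[0,\infty)\times\{\Lambda<\infty\}$, and the mean increases strictly with $\lambda$. So $\lambda_t$ and $s_t$ are also continuous at $t=0$.

Write

$$p_{t,\lambda_t}(y)=p(y)e^{\Phi_t+\lambda_t(y-x)-t(y-x)^2/2},\qquad\Phi_0=\Phi(x).$$

The $t$-derivative of the exponent is $-P(y-x)/2$, where $P(z)=z^2-2\dot\lambda_tz-2\dot\Phi_t$. The mass and the mean are constant in $t$, so $\mathbb EP(Y)=\mathbb E[YP(Y)]=0$. Consequently,

$$\dot\Phi_t=\frac{s_t^2}2,\qquad\dot\lambda_t=\frac{\mathbb EY^3}{2s_t^2},\qquad\frac{d}{dt}s_t^2=-\frac12\mathbb E[Y^2P(Y)]=-\frac12\mathbb E[P(Y)^2].\tag{18}$$

Since $P$ is a monic quadratic, the set $\{|P|\le(cs_t/16)^2\}$ has measure at most $cs_t/4$. The density is $(c/2)$-spread, so $\mathbb E[P(Y)^2]\gtrsim s_t^4$. Integrating the last identity in (18) gives

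$$s_t^{-2}\ge\sigma(x)^{-2}+t/C.$$

Thus $s_t$ takes every value in $(0,\sigma(x)]$, and $t\le C/s_t^2$. By (17) and (18),

$$|\lambda_t-\lambda_0|\le C\int_0^ts_\tau\,d\tau\le C\sqrt t\le C/s_t,\qquad0\le\Phi_t-\Phi_0\le\tfrac12t\sigma(x)^2.$$

Taking $\eta=\lambda_t-\lambda_0$ and $\kappa=\Phi_t-\Phi_0$ proves (5). ∎

## Appendix D: Proofs of the Corollaries

*Corollary 1(a).* Choose a component $p_j$ with the smallest $\theta_j$ and, among those, the smallest $\beta_j$. The ratio $p/p_j$ lies between two positive constants, so it belongs to $A_\infty$. If $\theta_j\ge1$, then $p_j$ is log-concave and Theorem 1 applies. If $\theta_j<1$, then $p$ has no exponential moment, so it is not stable by Lemmas 2 and 3.

*Corollary 1(b).* For $\epsilon<1/2$, tilt $p_\epsilon$ by $e^{\lambda x}$, where $\lambda^2=2\log((1-\epsilon)/\epsilon)$. The result is $\frac12\mathcal N(\lambda,1)+\frac12\mathcal N(2\lambda,2)$. Its variance is at least $\lambda^2/4$, and its entropy is bounded independently of $\lambda$. It is an $L^1$ limit of Gaussian posteriors, so Lemma 2(b) gives $K_{\rm G}(p_\epsilon)\gtrsim\lambda^2$.

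*Corollary 1(c).* For $k\ge1$, let $\epsilon_k=2^{-3^k}$. On $[2^{-k-1},2^{-k}]$, let $p$ first equal $\epsilon_{k+1}$ and then rise with slope $1$, reaching $\epsilon_k$ at the right endpoint. The flat part has length $a_k\in[2^{-k-2},1/4]$. Reflect about $1/2$, extend by zero and normalize. The result is symmetric, unimodal and Lipschitz.

Condition on the $k$th flat part together with the first $\eta_k=\sqrt{\epsilon_{k+1}}$ units of the following rise. The rise receives probability at least $1/2$. The flat part receives probability at least $a_k$, so the variance is at least $a_k^3/12$. Since $\eta_ka_k^{-3/2}\to0$, inequality (3) shows that $R$ is unbounded along these posteriors. ∎

*Corollary 2.* After scaling, the prior is proportional to $(xy)^{a-1}e^{-x-y}$ on the positive quadrant. It is log-concave for $a\ge1$.

Let $1/2<a<1$. On any line other than the axes, the prior is a log-concave function times $w=|P_1P_2|^{a-1}$, with $P_1,P_2$ nonzero affine functions. Choose $r>1$ with $\nu=r(1-a)<1/2$. By the Cauchy–Schwarz inequality,

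$$\langle w^r\rangle_I\le\prod_{i=1}^2\langle|P_i|^{-2\nu}\rangle_I^{1/2}\le C\prod_{i=1}^2\big(\max_I|P_i|\big)^{-\nu}\le C\big(\inf_Iw\big)^r.$$

So condition 3 of Theorem 3 holds.

Let $a\le1/2$. On the line $y=x+\epsilon$, with $0<\epsilon<1$, the prior is proportional to $F_\epsilon(x)=(x(x+\epsilon))^{a-1}e^{-2x}$ for $x>0$. We have $Z_\epsilon=\int F_\epsilon\to\infty$ as $\epsilon\downarrow0$, while $\int x^2F_\epsilon\le C$ and $F_\epsilon\gtrsim1$ on $[1,2]$.

The normalized restriction therefore has variance $\lesssim1/Z_\epsilon$ and fourth central moment $\gtrsim1/Z_\epsilon$. Its standardized fourth moment tends to infinity. By Lemma 1, condition 3 of Theorem 3 fails. ∎

## References

[1] H. W. Chung, B. M. Sadler, and A. O. Hero, "Bounds on variance for unimodal distributions," *IEEE Trans. Inf. Theory*, vol. 63, 2017; arXiv:1510.08341.

[2] S. Bobkov and M. Madiman, "The entropy per coordinate of a random vector is highly constrained under convexity conditions," *IEEE Trans. Inf. Theory*, vol. 57, pp. 4940–4954, 2011.

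[3] A. Marsiglietti and V. Kostina, "A lower bound on the differential entropy of log-concave random vectors with applications," *Entropy*, vol. 20, art. 185, 2018.

[4] M. Madiman, P. Nayar, and T. Tkocz, "Sharp moment-entropy inequalities and capacity bounds for symmetric log-concave distributions," *IEEE Trans. Inf. Theory*, vol. 67, pp. 81–94, 2021.

[5] J. Melbourne, P. Nayar, and C. Roberto, "Minimum entropy of a log-concave variable for fixed variance," arXiv:2309.01840.

[6] B. Klartag and J. Lehec, "Affirmative resolution of Bourgain's slicing problem using Guan's bound," arXiv:2412.15044.

[7] OpenAI, "A sharp entropy bound and the simplex inequality for isotropic constants," preprint, github.com/openai/math, 2026.

[8] R. R. Coifman and C. Fefferman, "Weighted norm inequalities for maximal functions and singular integrals," *Studia Math.*, vol. 51, pp. 241–250, 1974.

[9] L. Grafakos, *Classical Fourier Analysis*, 3rd ed. Springer, 2014.

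[10] O. Beznosova and A. Reznikov, "Sharp estimates involving $A_\infty$ and $L\log L$ constants, and their applications to PDE," *St. Petersburg Math. J.*, vol. 26, 2015.

[11] S. Bubeck and R. Eldan, "The entropic barrier: a simple and optimal universal self-concordant barrier," arXiv:1412.1587.

[12] J. L. Rubio de Francia, "Factorization theory and $A_p$ weights," *Amer. J. Math.*, vol. 106, pp. 533–547, 1984.

[13] P. Bizeul, "On the log-Sobolev constant of log-concave vectors," arXiv:2306.12997.

[14] R. Schneider and W. Weil, *Stochastic and Integral Geometry*. Springer, 2008.

[15] W. R. Gilks, G. O. Roberts, and E. I. George, "Adaptive direction sampling," *The Statistician*, vol. 43, pp. 179–189, 1994.
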